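\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,amsfonts}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\textbf{The Sharp Exponent for the Cost of Fast Null Controls of a
Chemotaxis System of Parabolic-Elliptic Type}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with the parabolic-elliptic Keller-Segel system in a smooth
bounded domain, with an interior control and no sign constraint. For every
bounded initial density that is not supported in the closure of the control
region, we prove that the least $L^\infty$ norm of a null control in time $T$
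is $T^{-2+o(1)}$ as $T\to0$, and that the least $L^\infty$ norm of the
controlled density is $T^{-1+o(1)}$. Thus, unless the control region is dense,
the controllability radius $e^{-c/T}$ of Guo and Zhang is optimal, up to the
value of $c$, for controls bounded by $T^{-a}$ with $0\le a<2$. For $a>2$ the
radius tends to infinity. The upper bound is obtained by compressing the
density against the uncontrolled boundary.
\end{abstract}

\section{Introduction and main results}

This paper deals with fast null controls for the system
\begin{equation}\label{e}
\begin{cases}
\partial_tu=\nabla\cdot(\nabla u-\chi u\nabla v)+\mathbf 1_\omega f
 &\text{in }\Omega\times(0,T),\\
0=\Delta v-\gamma v+\delta u&\text{in }\Omega\times(0,T),\\
\partial_\nu u=\partial_\nu v=0&\text{on }\partial\Omega\times(0,T),\\
u(\cdot,0)=u_0&\text{in }\Omega .
\end{cases}
\end{equation}
Here $\Omega\subset\R^N$, $N\ge1$, is a bounded connected open set with
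$C^\infty$ boundary and outer normal $\nu$. The control $f$ acts in a nonempty
open set $\omega\subset\Omega$, and $\chi,\gamma,\delta>0$ are fixed.

\bigskip

For $f=0$, this is the model of Keller and Segel \cite{KS} for cells of density
$u$ that follow a rapidly diffusing attractant $v$. Guo and Zhang \cite{GZ}
proved that $u$ can be driven to zero at time $T$ if
$\|u_0\|_{L^\infty}\le e^{-c_1(1+T+1/T)}$, and they observed that their radius
shrinks with the control time. For the heat equation, an exponential factor in
$1/T$ cannot be avoided \cite{Mi}. We ask how far the radius can be improved
for \eqref{e}. The answer depends on the size allowed to the control, and it
changes abruptly at the power $T^{-2}$.

\bigskip

Further local controllability results for chemotaxis systems are given in
\cite{CSG,TZ,Ba}. Tao and Yang \cite{TY} have obtained small-time global
results for chemotaxis-fluid systems with boundary controls. After a change of
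scale, our question concerns a transport equation with small diffusion. In the
linear case that subject begins with Coron and Guerrero \cite{CG}; see
\cite{KL} for the recent solution of their problem. The closest results are
those of Guerrero and Lebeau \cite{GL} and of Laurent and L\'eautaud \cite{LL}.
There the cost stays bounded, for large enough times, if the flow carries every
point through the control region, and a trajectory that avoids this region can
make the cost exponentially large. All drifts that \eqref{e} can produce are
tangent to $\partial\Omega$, so such trajectories always exist when
$\overline\omega\subset\Omega$. We know of no earlier determination of the
exponent of the cost for \eqref{e}.

\bigskip

Our starting point is Coron's return method \cite{Co}. A control of size $M^2$
can maintain in $\omega$ a profile of size $M$, which creates a drift in all of
$\Omega$. A positive profile dilutes the other cells by a factor $e^{-cMT}$.
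This elementary device reaches the ball of Guo and Zhang only for
$M\gtrsim T^{-2}$, that is, with controls of size $T^{-4}$. To obtain the sharp
exponent we must gain the factor $e^{-C/T}$ with $MT$ smaller than any power of
$1/T$. For this we use a drift that compresses a neighborhood of
$\partial\Omega$ in the normal direction and hardly stretches it in any
direction. It carries corrections prepared in $\omega$ so close to the boundary
that diffusion can cover the remaining distance. The key estimate is a Carleman
inequality whose loss depends on the rate of stretching and not on the rate of
compression. The idea of preparing an uncontrolled boundary layer so that it
dissipates is used, in another form, by Coron, Marbach and Sueur \cite{CMS}.
The iteration over increasing scales and the harmonic extension below come from
Lebeau and Robbiano \cite{LR}.

\bigskip

We write $Q=\Omega\times(0,T)$. The symbol $|\cdot|_q$ denotes the norm of
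$L^q(\Omega)$, and $\|\cdot\|_q$ the corresponding norm in space and time. The
open ball of center $x$ and radius $r$ is $D(x,r)$. We fix
$d\in C^\infty(\overline\Omega)$, positive in $\Omega$ and equal to the
distance to $\partial\Omega$ near $\partial\Omega$. We also fix a smooth
nonincreasing function $k$ with $k=1$ on $[0,1]$ and $k=0$ on $[2,\infty)$. The
positive constants $c,C$ may change from line to line. They never depend on $T$
or on the parameters $\ep,\tau,S$ introduced later.

\begin{definition}
A function $f\in L^\infty(\omega\times(0,T))$ is a \emph{null control for $u_0$
in time $T$} if \eqref{e} has a weak solution with
$u\in L^\infty(Q)\cap L^2(0,T;H^1(\Omega))$,
$\partial_tu\in L^2(0,T;H^1(\Omega)^*)$ and $u(\cdot,T)=0$. As in \cite{GZ}, no
sign is imposed on $u$ or $f$. The infima of $\|f\|_\infty$ and of
$\|u\|_\infty$ over all null controls are denoted by $\mathcal C(T,u_0)$ and
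$\mathcal M(T,u_0)$.
\end{definition}

Our main results are the following matching bounds.

\begin{theorem}\label{th-up}
For every $\eta>0$ there is $C_\eta>0$ such that every
$u_0\in L^\infty(\Omega)$ has, in every time $T\in(0,1]$, a null control with
\begin{equation}\label{up}
\|u\|_\infty+\|f\|_\infty^{1/2}\le C_\eta\left(|u_0|_\infty+T^{-1-\eta}\right).
\end{equation}
\end{theorem}

\begin{theorem}\label{th-low}
Let $u_*\in L^\infty(\Omega)$ be nonzero on a subset of
$\Omega\setminus\overline\omega$ of positive measure. There are $c,T_0>0$,
depending on $u_*$, such that for $T\le T_0$ and $e^{-c/T}\le\lambda\le1$,
\[
\mathcal M(T,\lambda u_*)\ge cT^{-1},\qquad
\mathcal C(T,\lambda u_*)\ge cT^{-2}.
\]
\end{theorem}

Whether $\eta$ can be dropped from \eqref{up} depends on the position of
$\omega$.

\begin{theorem}\label{th-end}
{\rm(i)} Suppose that each connected component of $\partial\Omega$ contains a
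point $x$ with $\Omega\cap D(x,r)\subset\omega$ for some $r>0$. Then Theorem
\ref{th-up} holds with $\eta=0$.

{\rm(ii)} Suppose that some component of $\partial\Omega$ does not meet
$\overline\omega$. Then Theorem \ref{th-up} fails for $\eta=0$. More precisely,
if $u_0\in L^\infty(\Omega)$ has a positive lower bound, then for small $T$,
\[
T\mathcal M(T,u_0)\ge
\begin{cases}
c\log(1/T),&N=1,\\
c\log\log(1/T),&N\ge2.
\end{cases}
\]
\end{theorem}

\begin{remark}
For $u_*$ as in Theorem \ref{th-low}, the first two theorems give
\[
\lim_{T\to0}\frac{\log\mathcal C(T,u_*)}{\log(1/T)}=2,\qquad
\lim_{T\to0}\frac{\log\mathcal M(T,u_*)}{\log(1/T)}=1 .
\]
Suppose that $\omega$ is not dense in $\Omega$. Let $R_a(T)$ be the supremum of
the $R$ such that all data with $|u_0|_\infty\le R$ have a null control bounded
by $T^{-a}$. Together with the result of \cite{GZ}, recalled in Lemma
\ref{local} below, the theorems show that for small $T$,
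\[
e^{-C/T}\le R_a(T)\le e^{-c/T}\quad(0\le a<2),\qquad
R_a(T)\ge cT^{-a/2}\quad(a>2).
\]
In the situation of Theorem \ref{th-end}(ii), we do not determine the exact
order of $\mathcal M$, nor whether $T^2\mathcal C$ is bounded.
\end{remark}

Section 2 constructs the drifts and collects linear estimates. Section 3 treats
a linear equation with small diffusion. The upper bounds are proved in section
4 and the lower bounds in section 5.

\section{Some results for linear elliptic and parabolic equations}

After multiplying $u,f$ by $\chi\delta$ and $v$ by $\chi$, we may assume that
$\chi=\delta=1$. Then $v=Gu$, where $G=(\gamma-\Delta)^{-1}$ with the Neumann
condition. The kernel $G(x,y)$ is symmetric and smooth off the diagonal. For
$N\ge2$ it satisfies $|\nabla_x^jG(x,y)|\le C|x-y|^{2-N-j}$, $j=1,2$. These
bounds and the maximum principle give
\begin{equation}\label{G}
|\nabla Gh|_\infty\le C|h|_\infty,\qquad|\Delta Gh|_\infty\le2|h|_\infty .
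\end{equation}
They also give the classical log-Lipschitz estimate for $\nabla Gh$, which is a
Lipschitz estimate if $N=1$. Since $\partial_\nu Gh=0$, we have near
$\partial\Omega$
\begin{equation}\label{loglip}
|\nabla Gh\cdot\nabla d|\le C_1|h|_\infty\,d\,\mathfrak l(d),\qquad
\mathfrak l(d)=\begin{cases}1,&N=1,\\ \log(1/d),&N\ge2.\end{cases}
\end{equation}

Our first drift compresses a neighborhood of the boundary. It comes from the
usual duality proof of the Runge property \cite{La}.

\begin{proposition}\label{compress}
For every $\kappa\in(0,1)$ there is $\rho_1\in C_c^\infty(\omega)$ such that,
for all small $d_0>0$, the function $V=G\rho_1$ satisfies
\begin{equation}\label{V}
-(1+\kappa)I\le\nabla^2V\le\kappa I,\qquad
\nabla V\cdot\nabla d\le-(1-\kappa)d\qquad\text{in }\{d\le d_0\}.
\end{equation}
\end{proposition}

\noindent\textit{Proof.}\quad Let $V_0=-1/\gamma-d^2/2$. Then
$\partial_\nu V_0=0$ and $\nabla^2V_0=-\nu\otimes\nu$ on $\partial\Omega$, and
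the smooth function $h=(\gamma-\Delta)V_0$ vanishes on $\partial\Omega$. Hence
the functions $h_n=(1-k(nd))h\in C_c^\infty(\Omega)$ tend to $h$ in
$C^{1/2}(\overline\Omega)$. By the Schauder estimates, $Gh_n\to V_0$ in
$C^2(\overline\Omega)$.

Let $\mu$ be a matrix-valued measure on $\partial\Omega$ that annihilates
$\nabla^2G\rho$ for all $\rho\in C_c^\infty(\omega)$. The function
$z(y)=\int\nabla_x^2G(x,y):d\mu(x)$ solves $\Delta z=\gamma z$ in $\Omega$ and
vanishes in $\omega$. Being analytic, it vanishes in $\Omega$. So $\mu$
annihilates every $\nabla^2Gh_n$, and therefore $\nabla^2V_0$. By the
Hahn-Banach theorem there is $\rho_1\in C_c^\infty(\omega)$ with
$|\nabla^2V+\nu\otimes\nu|\le\kappa/2$ on $\partial\Omega$, in operator norm.

By continuity, $|\nabla^2V+\nabla d\otimes\nabla d|\le\kappa$ near
$\partial\Omega$, which gives the first part of \eqref{V}. The second part
follows by integration along normal segments, because $\partial_\nu V=0$.
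\hfill$\Box$

\bigskip

Our second drift carries prescribed points through a given open set. The
construction follows the one used for perfect fluids by Coron \cite{Co} and
Glass \cite{Gl}.

\begin{proposition}\label{flush}
Let $K\subset\overline\Omega$ be compact. Let
$\mathcal O\subset\overline\Omega$ be nonempty and relatively open, and suppose
that $\mathcal O$ meets each component of $\partial\Omega$ that $K$ meets. Then
there are $L>0$, $\rho_2\in C_c^\infty(\omega\times(0,L))$ and finitely many
disjoint intervals $[t_i,t_i+2]\subset(0,L)$ on which $\rho_2=0$, with the
following property. Every trajectory of $\nabla G\rho_2$ that is in $K$ at time
$L$ rests in $\mathcal O$ during one of these intervals.
\end{proposition}

\noindent\textit{Proof.}\quad We claim that the vectors $\nabla G\rho(x)$,
$\rho\in C_c^\infty(\omega)$, fill $\R^N$ if $x\in\Omega$, and fill the tangent
space if $x\in\partial\Omega$. Let $N\ge2$ and let $e$ be orthogonal to all of
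them. The integrable function $y\mapsto e\cdot\nabla_xG(x,y)$ is analytic in
the connected set $\Omega\setminus\{x\}$ and vanishes in
$\omega\setminus\{x\}$, so it is zero. Thus $e\cdot\nabla h(x)=0$ for every
smooth $h$ with $\partial_\nu h=0$, which proves the claim. If $N=1$ and
$x\in\Omega$, take a nonzero $\rho\ge0$ supported on one side of $x$. Near $x$,
the function $G\rho$ is a positive multiple of
$\cosh(\sqrt\gamma\,(\cdot-x'))$, where $x'$ is the endpoint on the other side.
Hence $(G\rho)'(x)\ne0$.

Consider the group generated by the flows of the fields $\nabla G\rho$. By the
claim, the inverse function theorem and connectedness, its orbits are $\Omega$
and the components of $\partial\Omega$. By compactness,
$K\subset\bigcup_i\Phi_i^{-1}(\mathcal O)$ for finitely many elements $\Phi_i$
of the group. We perform $\Phi_1$, rest for two units of time, perform
$\Phi_1^{-1}$, and continue in the same way with the other $\Phi_i$. Each
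elementary flow is realized by a source $a(t)\rho(x)$ with $a\in C_c^\infty$.
\hfill$\Box$

\bigskip

We turn to parabolic equations, always with the Neumann condition. For
$0<t\le1$, $q\ge1$ and $H\cdot\nu=0$, the heat semigroup satisfies (see
\cite[Lemma 1.3]{Wi})
\begin{equation}\label{heat}
|e^{t\Delta}h|_\infty\le Ct^{-N/(2q)}|h|_q,\qquad
|e^{t\Delta}\nabla\cdot H|_\infty\le Ct^{-3/4}|H|_\infty .
\end{equation}
By \eqref{G}, \eqref{heat} and the contraction principle, the nonlinear
equations met below have unique local bounded solutions for bounded data. These
are weak solutions, and they can be continued as long as they stay bounded.

Let $0<\ep\le1$ and $\partial_ty=\ep\Delta y-B\cdot\nabla y+a_0y+g$, with
$B,a_0,g$ bounded. The maximum principle gives
\begin{equation}\label{max}
|y(t)|_\infty\le\Big(|y(0)|_\infty+\int_0^t|g|_\infty\Big)
\exp\int_0^t|a_0|_\infty .
\end{equation}
If $g=0$, one may replace $|a_0|_\infty$ by $\sup_\Omega a_0$. In that case we
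also have, for $t\ge\ep$ and $D(x,\ep)\subset\Omega$,
\begin{equation}\label{reg}
\ep|\nabla y(t)|_\infty\le C|y(t-\ep)|_\infty,\qquad
|y(x,t)|\le C\ep^{-N-1}\int_{t-\ep}^t\int_{D(x,\ep)}|y| ,
\end{equation}
where $C$ depends only on $\Omega$ and on bounds for $B$ and $a_0$. These are
the standard local estimates \cite{LSU} in the variables $(x/\ep,t/\ep)$.

The last result of this section propagates smallness across a thin boundary
layer.

\begin{proposition}\label{layer}
There are $m,\ell_0,c,C>0$, depending only on $\Omega$, with the following
property. Let $0<\ell\le\ell'\le\ell_0$, $t,\sigma\in(0,1]$, and
$\varphi=e^{t\Delta}h$ with $|h|_\infty\le1$. Suppose that for each
$x'\in\partial\Omega$ there is a ball $D(x_1,\ell)\subset\Omega$, with
$|x_1-x'|\le\ell'$, in which $|\varphi|\le\sigma$. Then
\[
|\varphi|\le Ct^{-N/4}e^{C\ell'^2/t}\,\sigma^{c(\ell/\ell')^m}
\qquad\text{in }\{d\le2\ell'\}.
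\]
\end{proposition}

We need the stability estimate for the Cauchy problem and the three-ball
inequality. They are proved with integral norms in \cite[Theorems 1.7 and
1.10]{ARRV}, and interior estimates give the following form. Here $\mathbb D_r$
is the ball of radius $r$ about the origin of $\R^{N+1}$.

\begin{lemma}\label{three}
Let $A$ be a symmetric, uniformly elliptic, Lipschitz matrix function. There
are $\alpha\in(0,1)$ and $C$, depending only on $N$ and on the ellipticity and
Lipschitz constants, such that the following holds for $r,\sigma\in(0,1]$.

{\rm(a)} If $W$ is harmonic in $\mathbb D_r$ and even in the last variable,
with $|W|\le1$ and $|W(\cdot,0)|\le\sigma$, then $|W|\le C\sigma^\alpha$ in
$\mathbb D_{r/4}$.

{\rm(b)} If $\nabla\cdot(A\nabla W)=0$ and $|W|\le1$ in $\mathbb D_{4r}$, and
$|W|\le\sigma$ in $\mathbb D_r$, then $|W|\le C\sigma^\alpha$ in
$\mathbb D_{2r}$.
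\end{lemma}

\noindent\textbf{Proof of Proposition \ref{layer}.}\quad The function
$W(\cdot,y)=\cosh(y\sqrt{-\Delta})\varphi$ is harmonic in $\Omega\times\R$, is
even in $y$, and satisfies the Neumann condition. By \eqref{heat} at time $t/2$
and the spectral theorem,
\[
|W(\cdot,y)|_\infty\le Ct^{-N/4}\sup_{\lambda\ge0}e^{\lambda|y|-t\lambda^2/2}
=Ct^{-N/4}e^{y^2/(2t)} .
\]
Fix $x'$ and use boundary normal coordinates near $x'$. The metric has no mixed
normal-tangential terms. Hence the even reflection of $W$ across the boundary
solves $\nabla\cdot(A\nabla W)=0$ with $A$ as in Lemma \ref{three}. The size and
distortion of the chart and the constants of $A$ depend only on $\Omega$.

Let $E_j$ be the coordinate ball of radius $2^jc\ell$ about $(x_1,0)$, where
$c$ is so small that $E_0$ lies in the Euclidean ball of radius $\ell/4$. Let
$n$ be the first index for which $E_n$ contains the inner normal segment of
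length $2\ell'$ at $(x',0)$. Then $2^n\le C\ell'/\ell$. If $\ell_0$ is small,
$E_{n+1}$ lies in the chart and in $\{|y|\le C\ell'\}$.

Divide $W$ by its bound $Ct^{-N/4}e^{C\ell'^2/t}\ge1$ on this strip. Apply part
(a) of Lemma \ref{three} once and part (b) $n$ times. The quotient is then at
most $C^{1/(1-\alpha)}\sigma^{\alpha^{n+1}}$ in $E_n$. This is the assertion,
with $m=\log_2(1/\alpha)$. \hfill$\Box$

\section{Approximate null controllability of a linear parabolic equation}

This section concerns the equation
\begin{equation}\label{lin}
\partial_tw=\ep\Delta w-\nabla\cdot(bw)+\mathbf 1_\omega g,\qquad
\partial_\nu w=0,\qquad w(0)=w_0,
\end{equation}
where $b=\nabla G\rho$ and the source $\rho$ is ours to choose.

\begin{theorem}\label{th-lin}
Let $0<\theta<1/3$. There are $\ep_\theta,C_\theta>0$ such that, whenever
\begin{equation}\label{range}
0<\ep\le\ep_\theta,\qquad\ep^{-2\theta}\le\tau\le\ep^{\theta-1},
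\end{equation}
one can find $S_*\in(1,\ep^{-\theta}]$ and
$\rho\in C_c^\infty(\omega\times(0,S_*-1))$, with $\|\rho\|_{C^2}\le C_\theta$,
for which the following holds. For each $w_0\in L^\infty(\Omega)$ there is a
control $g$ for \eqref{lin} such that
\[
\|g\|_\infty\le e^\tau|w_0|_\infty,\qquad
|w(S_*)|_\infty\le e^{-\ep^\theta\tau}|w_0|_\infty .
\]
\end{theorem}

The proof rests on the adjoint equation
\begin{equation}\label{adj}
P\phi:=\partial_t\phi+b\cdot\nabla\phi+\ep\Delta\phi=0,\qquad
\partial_\nu\phi=0 .
\end{equation}
For this equation, $|\phi(t)|_\infty$ is nondecreasing and \eqref{reg} holds
with time reversed. We first show that smallness travels along the flow in the
direction of increasing $t$, in which \eqref{adj} is ill posed. The weight is
the sum of a transported function and a convex function of time, the latter as
in classical proofs of backward uniqueness \cite{LP}.

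\begin{lemma}\label{transport}
Let $S\ge1$. Let $b$ be a smooth gradient field on
$\overline\Omega\times[0,S+4]$, tangent to $\partial\Omega$, with
$\sup_t\|b(t)\|_{C^3}\le K_0$, and let $X_t$ be its flow from time $0$. Let
$D(x_0,4r)\Subset\Omega$, and suppose that, for some $\mu,\kappa>0$,
\[
-\mu I\le\nabla b\le\kappa I\quad\text{in }
\mathcal T=\{(X_t(x),t):x\in D(x_0,4r),\ 0\le t\le S+3\}.
\]
There are $c_0,c>0$, depending only on $\Omega,K_0,r,\mu,\kappa$, with the
following property. Let $0<\ep\le1/2$ and
\begin{equation}\label{cond}
\ep\tau e^{(2\mu+4\kappa)S}\le c_0,\qquad
c_0\tau e^{-4\kappa S}\ge\log(1/\ep).
\end{equation}
If $\phi$ solves \eqref{adj} with $|\phi|\le1$ on $[0,S+4]$, and
$|\phi|\le e^{-\tau}$ in $\mathcal T\cap\{t\le1\}$, then
\[
|\phi(X_t(x),t)|\le\exp(-c\tau e^{-4\kappa S})\qquad
\text{for }x\in D(x_0,r),\ 0\le t\le S .
\]
\end{lemma}

\noindent\textit{Proof.}\quad\emph{Step 1: transported functions.} If
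$(\partial_t+b\cdot\nabla)p=0$, then
\begin{align*}
(\partial_t+b\cdot\nabla)\nabla p&=-\nabla b\,\nabla p,\\
(\partial_t+b\cdot\nabla)\nabla^2p&=-\nabla b\,\nabla^2p-\nabla^2p\,\nabla b
-\textstyle\sum_i\partial_ip\,\nabla^2b_i .
\end{align*}
By Gronwall's inequality, in $\mathcal T$ we have
\begin{equation}\label{pder}
|\nabla p|\le e^{\mu t}|\nabla p(0)|_\infty,\qquad
|\nabla^2p|\le Ce^{2\mu t}\|p(0)\|_{C^2}.
\end{equation}
In particular $|\nabla X_t^{-1}|\le e^{\mu t}$ there. Following a segment from
$X_t(x)$ until it first leaves $X_t(D(x,r'))$, we find that
\begin{equation}\label{ball}
X_t(D(x,r'))\supset D(X_t(x),r'e^{-\mu t})\qquad
\text{if }D(x,r')\subset D(x_0,4r).
\end{equation}

Let $p$ and $\zeta$ be transported by $b$, with smooth initial values chosen as
follows. We take $-1\le p(0)\le0$, with $p(0)=0$ in $D(x_0,2r)$ and $p(0)=-1$
outside $D(x_0,3r)$. We take $\zeta(0)\in C_c^\infty(D(x_0,4r))$ equal to $1$
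in $D(x_0,3r)$.

\emph{Step 2: a Carleman inequality.} Put $\psi=\tau(p+e^{-4\kappa t})$. We
claim that
\begin{equation}\label{carl}
\|e^\psi y\|_2\le\|e^\psi Py\|_2
\end{equation}
for all smooth $y$ with compact support in the interior of $\mathcal T$. Set
$z=e^\psi y$ and
\[
\beta=b-2\ep\tau\nabla p,\qquad
\Lambda=4\kappa\tau e^{-4\kappa t}+\ep\tau^2|\nabla p|^2,\qquad
n=\tfrac12(\nabla\cdot b-3\kappa).
\]
Then $e^\psi Py=P_1z+P_2z-(n+\ep\tau\Delta p)z$, where
\[
P_1z=\partial_tz+\beta\cdot\nabla z+nz,\qquad P_2z=\ep\Delta z+\Lambda z .
\]
Write $J=\nabla\cdot\beta-2n=3\kappa-2\ep\tau\Delta p$. Integration by parts
gives
\begin{equation}\label{cross}
\begin{split}
2\iint P_1z\,P_2z={}&\ep\iint\big(J|\nabla z|^2
-2\nabla z\cdot\nabla\beta\,\nabla z\big)\\
&+\iint\big(-\partial_t\Lambda-\beta\cdot\nabla\Lambda-J\Lambda
+\ep\Delta n\big)z^2 .
\end{split}
\end{equation}

Let $\sigma=\ep\tau e^{2\mu S}$, so that $\sigma\le c_0e^{-4\kappa S}$. By
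\eqref{pder}, $\ep\tau(|\nabla p|^2+|\nabla^2p|)\le C\sigma$. The first
integrand on the right of \eqref{cross} is therefore at least
$(\kappa-C\sigma)|\nabla z|^2$, which is nonnegative for small $c_0$. Next,
\[
(\partial_t+\beta\cdot\nabla)\big(\ep\tau^2|\nabla p|^2\big)
=-2\ep\tau^2\nabla p\cdot(\nabla b+2\ep\tau\nabla^2p)\nabla p=O(\sigma\tau).
\]
So the coefficient of $z^2$ in \eqref{cross} is at least
\[
4\kappa(\kappa-C\sigma)\tau e^{-4\kappa t}-C\sigma\tau-C
\ge c\tau e^{-4\kappa S}
\]
for small $c_0$, by \eqref{cond}. Since $n+\ep\tau\Delta p$ is bounded, we get
\[
\|e^\psi Py\|_2\ge\big((c\tau e^{-4\kappa S})^{1/2}-C\big)\|z\|_2 .
\]
Decreasing $c_0$ if necessary, we obtain \eqref{carl}.

\emph{Step 3: conclusion.} By \eqref{cond}, $e^{2\mu S}\le c_0/\ep$. Let
$\xi\in C_c^\infty(0,S+3)$ equal $1$ on $[1,S+2]$, with $|\xi|+|\xi'|\le C$,
and take $y=\xi\zeta\phi$. Then
\[
Py=\xi'\zeta\phi+\ep\xi(2\nabla\zeta\cdot\nabla\phi+\phi\Delta\zeta).
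\]
The second term is $O(1/\ep)$ by \eqref{reg} and \eqref{pder}. On its support
$p=-1$, and so $\psi\le0$. On the support of the first term there are two
cases. If $t\le1$, then $e^\psi|\phi|\le1$. If $t\ge S+2$, then
$\psi\le\tau e^{-4\kappa(S+2)}$. On the other hand, we have $y=\phi$ and
$\psi\ge\tau e^{-4\kappa(S+1)}$ in
\[
\mathcal T'=\{(X_t(x),t):x\in D(x_0,2r),\ 1\le t\le S+1\}.
\]
Thus \eqref{carl} gives
\[
\|\phi\|_{L^2(\mathcal T')}\le C\ep^{-2}\exp(-c\tau e^{-4\kappa S}).
\]
Let $x\in D(x_0,r)$ and $1\le t\le S$. By \eqref{ball}, the cylinder
$D(X_t(x),\ep)\times[t,t+\ep]$ lies in $\mathcal T'$ when $c_0$ is small. We
apply \eqref{reg} in this cylinder, and absorb the powers of $\ep$ by the second
condition in \eqref{cond}. For $t\le1$ the conclusion follows from the
hypothesis. \hfill$\Box$

\bigskip

We now combine the two drifts of section 2 to obtain an observability
inequality with a remainder.

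\begin{proposition}\label{obs}
Let $0<\theta<1/3$ and assume \eqref{range}, with $\ep_\theta$ small enough.
There are $S_*$ and $\rho$, with the bounds and support stated in Theorem
\ref{th-lin}, such that every solution of \eqref{adj} with
$\phi(S_*)\in L^2(\Omega)$ satisfies
\begin{equation}\label{obsineq}
|\phi(0)|_1\le e^\tau\int_0^{S_*}\!\!\int_\omega|\phi|
+e^{-\ep^\theta\tau}|\phi(S_*)|_1 .
\end{equation}
\end{proposition}

\noindent\textit{Proof.}\quad Constants may depend on $\theta$. Let $m$ be
given by Proposition \ref{layer}; it depends only on $\Omega$. Put
$\kappa=\theta/(m+9)$, and take $\rho_1,V,d_0$ from Proposition
\ref{compress}. Define $S$ and $S_1$ by
\[
e^{-2S}=\ep^{1-4\kappa}\tau,\qquad S_1=\ep^{-(m+8)\kappa}.
\]
By \eqref{range},
\begin{equation}\label{sizes}
\ep\le e^{-2S}\le\ep^{5\kappa},\qquad e^{\kappa S}\le\ep^{-\kappa/2},\qquad
\ep^\theta\tau\ge\ep^{-\theta}.
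\end{equation}

Fix $D(x_*,4r_*)\Subset\omega$, and apply Proposition \ref{flush} with
$\mathcal O=D(x_*,r_*)$ and $K=\{d\ge d_0/4\}$. We shift time so that $\rho_2$
acts during $(-L,0)$, and we work on $[-L,S+S_1+1]$. The length $S_*$ of this
interval is at most $\ep^{-\theta}$ for small $\ep$. Let
$a\in C_c^\infty(1,S)$ satisfy $0\le a\le1$, $a=1$ on $[2,S-1]$ and
$\|a\|_{C^2}\le C$. Set
\[
\rho=\rho_2+a(t)\rho_1 .
\]

It suffices to prove the implication
\begin{equation}\label{impl}
|\phi(S+S_1)|_\infty\le1,\quad\int\!\!\int_\omega|\phi|\le e^{-\tau}
\quad\Longrightarrow\quad|\phi(0)|_\infty\le e^{-2\ep^\theta\tau}.
\end{equation}
Indeed, homogeneity, the maximum principle and \eqref{heat} then give
\[
|\phi(-L)|_\infty\le e^{-2\ep^\theta\tau}
\Big(e^\tau\int\!\!\int_\omega|\phi|+C\ep^{-N/2}|\phi(S+S_1+1)|_1\Big),
\]
and \eqref{obsineq} follows from \eqref{sizes} after shifting time back. So
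assume the left side of \eqref{impl}. Then $|\phi|\le1$ up to time $S+S_1$.

\emph{Step 1: away from the boundary.} By \eqref{reg}, $|\phi|\le e^{-\tau/2}$
in each cylinder $D(x_*,4r_*)\times[t_i,t_i+1]$. Apply Lemma \ref{transport}
from time $t_i$ to time $1$, with $\tau/2$ in place of $\tau$ and with both
rates equal to a fixed bound for $|\nabla b|$. Conditions \eqref{cond} hold
because the duration is at most $L+1$ and $\ep\tau\le\ep^\theta$. Since $b=0$
on $[0,1]$, Proposition \ref{flush} yields
\begin{equation}\label{bulk}
|\phi|\le e^{-c\tau}\qquad\text{in }K\times[0,1].
\end{equation}

\emph{Step 2: compression.} For $t\ge0$ we have $b=a\nabla V$. Let $X_t$ be its
flow. By \eqref{V}, trajectories do not leave $\{d\le d_0\}$. Let
$d(x_0)=d_0/2$ and $r=d_0/16$, so that $D(x_0,4r)\subset K\cap\{d<d_0\}$. By
\eqref{sizes},
\[
\ep\tau e^{(2+6\kappa)S}\le\ep^\kappa,\qquad
\tau e^{-4\kappa S}\ge\ep^{2\kappa}\tau\ge\ep^{-\theta}.
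\]
In view of \eqref{bulk}, Lemma \ref{transport} applies with $\mu=1+\kappa$ and
with $c\tau$ in place of $\tau$. Together with \eqref{ball}, it gives
\begin{equation}\label{small}
|\phi(S)|\le\exp(-c\ep^{2\kappa}\tau)\quad\text{in }D(X_S(x_0),\ell)\subset\Omega,
\qquad\ell=re^{-(1+\kappa)S}.
\end{equation}

Define
\[
R(t)=\frac{d_0}2\exp\Big(-(1-\kappa)\int_0^ta\Big),\qquad\ell'=R(S).
\]
Take $x'\in\partial\Omega$ and the inner normal segment of length $d_0$ at
$x'$. The continuous function $d\circ X_S^{-1}$ vanishes at $x'$ and is at
least $d_0$ at the other end. So the segment contains a point $x_1=X_S(x_0)$
with $d(x_0)=d_0/2$. By \eqref{V}, $|x_1-x'|=d(x_1)\le\ell'$.

\emph{Step 3: the boundary layer.} Since $S-3\le\int_0^Sa\le S$, we get from
\eqref{sizes}
\[
c\ep^\kappa\le\ell/\ell'\le1,\qquad
c\ep^{1-4\kappa}\tau\le\ell'^2\le C\ep^{1-5\kappa}\tau .
\]
In particular $\ell'\le\ell_0$ for small $\ep$. The drift vanishes after time
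$S$, so $\phi(S)=e^{\ep S_1\Delta}\phi(S+S_1)$. Proposition \ref{layer} and
\eqref{small} show that in $\{d\le2\ell'\}$,
\begin{equation}\label{thin}
|\phi(S)|\le C\ep^{-N/4}\exp\big(C\ep^{(m+3)\kappa}\tau
-c\ep^{(m+2)\kappa}\tau\big)\le e^{-3\ep^\theta\tau}.
\end{equation}

\emph{Step 4: return to time $0$.} On $[0,S]$ consider
\[
h=\exp\big(\Theta(S-t)-\tau k(d/R(t))\big),\qquad\Theta=C\ep\tau^2/\ell'^2 .
\]
By \eqref{V}, $(\partial_t+b\cdot\nabla)(d/R)\le0$ in $\{d\le d_0\}$. Since
$k'\le0$ and $\ell'\le R\le d_0/2$, we have $Ph\le0$ if $C$ is large. Also
$\partial_\nu h=0$, and $h(S)=1$ outside $\{d\le2\ell'\}$. By \eqref{thin} and
comparison, $|\phi|\le e^{-3\ep^\theta\tau}+h$ on $[0,S]$.

Now $\Theta S\le C\ep^{4\kappa}S\tau\le\tau/2$, so $h(0)\le e^{-\tau/2}$ in
$\{d\le d_0/2\}$. The rest of $\Omega$ is covered by \eqref{bulk}. This proves
\eqref{impl}. \hfill$\Box$

\bigskip

\noindent\textbf{Proof of Theorem \ref{th-lin}.}\quad By \eqref{obsineq}, the
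linear form
\[
\big(e^\tau\phi|_{\omega\times(0,S_*)},\,e^{-\ep^\theta\tau}\phi(S_*)\big)
\longmapsto\int_\Omega w_0\phi(0)
\]
has norm at most $|w_0|_\infty$ on a subspace of
$L^1(\omega\times(0,S_*))\times L^1(\Omega)$. By the Hahn-Banach theorem it is
represented by two functions $g_1,g_2$, each bounded by $|w_0|_\infty$. Take
$g=-e^\tau g_1$. The identity
\[
\int_\Omega w(S_*)\phi(S_*)=\int_\Omega w_0\phi(0)
+\int_0^{S_*}\!\!\int_\omega g\phi
\]
shows that $w(S_*)=e^{-\ep^\theta\tau}g_2$. \hfill$\Box$

\section{Proofs of Theorems \ref{th-up} and \ref{th-end}(i)}

Both proofs end with the result of Guo and Zhang \cite[Theorem 1.1]{GZ}. We
include the bounds obtained in its proof, which are (4.4) and (4.6) of the
arXiv version.

\begin{lemma}\label{local}
There is $C_0>0$ such that, for $0<T\le1$, every $u_0$ with
$|u_0|_\infty\le e^{-C_0/T}$ has a null control in time $T$ with
$\|f\|_\infty\le1$ and $\|u\|_\infty\le1$.
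\end{lemma}

Let $\rho$ be smooth, supported in $\omega$, and zero at both ends of a time
interval. Put $b=\nabla G\rho$, and let $w$ solve
\begin{equation}\label{non}
\partial_tw=\ep\Delta w-\nabla\cdot\big(w(b+\nabla Gw)\big)+\mathbf 1_\omega g,
\qquad\partial_\nu w=0 .
\end{equation}
Then \eqref{e} is solved by
\[
u(x,t)=\ep^{-1}(w+\rho)(x,t/\ep),\qquad f(x,t)=\ep^{-2}F(x,t/\ep),
\]
where
\[
F=g+\partial_t\rho-\ep\Delta\rho+\nabla\cdot\big(\rho\nabla G(w+\rho)\big).
\]
By \eqref{G},
\begin{equation}\label{scale}
\|w\|_\infty+\|g\|_\infty+\|\rho\|_{C^2}\le C\quad\Longrightarrow\quad
\|u\|_\infty+\|f\|_\infty^{1/2}\le C'/\ep .
\end{equation}
Since $\rho$ vanishes at the ends, such pieces can be joined one after another.

\bigskip

\noindent\textbf{Proof of Theorem \ref{th-up}.}\quad Define $\theta$ by
$(1-3\theta)(1+\eta)=1$, and put
\begin{equation}\label{eps}
\ep=\min\big\{\ep_\theta,\ (T/2)^{1+\eta},\ (8|u_0|_\infty)^{-1}\big\}.
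\end{equation}
We decrease $\ep_\theta$ below when necessary, in a way that does not depend on
$T$ or $u_0$. The initial value $w(0)=\ep u_0$ is bounded by $1/8$.

\emph{Step 1: dilution.} By the strong maximum principle and Hopf's lemma,
there is a nonnegative $\rho_0\in C_c^\infty(\omega)$ with
$\gamma G\rho_0\ge1$ on $\overline\Omega$. Let $\tau_0=\ep^{-2\theta}$ and
$S_0=14\tau_0$. Take $a\in C_c^\infty(0,S_0)$ with $0\le a\le1$, $a=1$ on
$[1,S_0-1]$ and $\|a\|_{C^2}\le C$. With $\rho=a\rho_0$ and $g=-\rho w$,
equation \eqref{non} becomes
\[
\partial_tw=\ep\Delta w-(b+\nabla Gw)\cdot\nabla w
-(a\gamma G\rho_0+\Delta Gw)w .
\]
By \eqref{G} and the maximum principle,
\[
|w(t)|_\infty\le\tfrac18\exp\int_0^t(2|w|_\infty-a).
\]
As long as the right side is at most $1/4$, it is at most
$\frac18\exp\int_0^t(\frac12-a)\le\frac18e^{1/2}<\frac14$. So $w$ exists on
$[0,S_0]$, is bounded by $1/4$, and satisfies
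\[
|w(S_0)|_\infty\le\tfrac18e^{2-S_0/2}\le e^{-7\tau_0}.
\]

\emph{Step 2: one cycle.} Let $\tau$ satisfy \eqref{range}, and suppose that
$|w|_\infty\le e^{-7\tau}$ at some time, which we rename $0$. Take $S_*,\rho,g$
from Theorem \ref{th-lin}, and denote the solution of the linear equation
\eqref{lin} by $\bar w$. We use the same $\rho$ and $g$ in \eqref{non}. Since
$S_*\le\ep^\theta\tau$, estimate \eqref{max} gives
\[
|w(t)|_\infty\le(1+S_*e^\tau)e^{CS_*}e^{-7\tau}\le e^{-5\tau}
\]
as long as $|w|\le1$, and hence on all of $[0,S_*]$.

The difference $z=w-\bar w$ satisfies $z(0)=0$ and
\[
\partial_tz=\ep\Delta z-\nabla\cdot(bz)-\nabla\cdot H,\qquad
H=w\nabla Gw,\quad\|H\|_\infty\le Ce^{-10\tau}.
\]
Since $b\cdot\nu=0$ and $\nabla\cdot b$ is bounded, we have
$\frac{d}{dt}|z|_2^2\le C|z|_2^2+\ep^{-1}|H|_2^2$. On the last unit interval
$b=0$, so Duhamel's formula and \eqref{heat} give
\[
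|z(S_*)|_\infty\le C\ep^{-N/4}|z(S_*-1)|_2+C\ep^{-3/4}\|H\|_\infty
\le e^{-9\tau}.
\]
Consequently
\[
|w(S_*)|_\infty\le2e^{-\ep^\theta\tau}e^{-7\tau}\le e^{-7\tau'},\qquad
\tau'=(1+\ep^\theta/8)\tau .
\]

\emph{Step 3: iteration.} Starting from $\tau_0$, repeat Step 2 until
$\tau>\ep^{\theta-1}$. This takes at most $C\ep^{-\theta}\log(1/\ep)$ cycles,
each of length at most $\ep^{-\theta}$. Including Step 1, the total duration is
at most $\ep^{-3\theta}$, and the left side of \eqref{scale} holds throughout.

In the original variables, we have reached by the time
$T_1=\ep^{1-3\theta}\le T/2$ a state bounded by
\[
\ep^{-1}\exp(-7\ep^{\theta-1})\le\exp(-C_0\ep^{3\theta-1})=e^{-C_0/T_1}.
\]
Lemma \ref{local} brings this state to zero in a further time $T_1$. We then
take $f=0$. Estimate \eqref{up} follows from \eqref{scale} and \eqref{eps}.
\hfill$\Box$

\bigskip

\noindent\textbf{Proof of Theorem \ref{th-end}(i).}\quad Here every point can be
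carried through the control region, and a dissipation estimate of the type used
in \cite{GL} suffices. By the hypothesis, we can choose
$\zeta,p_0\in C^\infty(\overline\Omega;[0,1])$ with the following properties.
First, $\partial_\nu\zeta=0$ and
$\Omega\cap\operatorname{supp}\zeta\subset\omega$. Second, $\zeta=1$ on
$\operatorname{supp}p_0$. Third, $p_0=1$ on a relatively open set $\mathcal O$
that meets each component of $\partial\Omega$. Apply Proposition \ref{flush}
with $K=\overline\Omega$, and take $\rho=\rho_2$ in \eqref{non}. Let
$|w(0)|_\infty\le r$, where the small number $r$ is fixed below. Until then,
constants do not depend on $r$.

Outside the intervals $[t_i,t_i+2)$ we take $g=0$ and write $\hat w=w$. On such
an interval we solve
\[
\partial_t\hat w=\ep\Delta\hat w-\nabla\cdot(\hat w\nabla Gw),\qquad
w=\xi\hat w,\qquad\xi=1-a(t)\zeta,\qquad\hat w(t_i)=w(t_i).
\]
Here $a$ vanishes on $[t_i,t_i+1]$ and increases smoothly to $a(t_i+2)=1$. Then
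$w$ solves \eqref{non} with
\[
g=\hat w\,(\partial_t\xi-\ep\Delta\xi+\nabla\xi\cdot\nabla Gw)
-2\ep\nabla\xi\cdot\nabla\hat w,
\]
which vanishes outside $\omega$. The function $\hat w$ solves the homogeneous
equation with drift $B=b+\nabla Gw$, except that it is multiplied by $1-\zeta$
at the times $t_i+2$. For small $r$, \eqref{max} and \eqref{reg} give
$|w|\le|\hat w|\le Cr\le1$ and $|g|\le C$ on $[0,L]$.

Let $p_i$ be transported by $b$, with $p_i(t_i+2)=p_0$. Put
$q_i=p_i-C_2re^{-d/r}$, where $C_2=\max_i\sup|\nabla p_i|$. Then
$\partial_\nu q_i\le0$. Since $|b\cdot\nabla d|\le Cd$, we also have
\[
|\partial_tq_i+B\cdot\nabla q_i|\le Cr,\qquad|\nabla q_i|\le C,\qquad
|\Delta q_i|\le C/r .
\]
Hence, for $s=r/\ep$ and $\Theta=C(1+rs)$, the function $e^{\Theta t-sq_i}$ is a
supersolution of the equation of $\hat w$. It dominates $|\hat w|$ at time
$t_i+2$, because $\hat w$ then vanishes on $\operatorname{supp}p_0$. It
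therefore dominates $|\hat w|$ up to time $L$.

At each point of $\overline\Omega$, one of the functions $p_i(L)$ equals $1$.
Fixing $r$ small, we conclude that for small $\ep$,
\[
|w(L)|_\infty\le e^{C+Crs-s}\le\ep e^{-r/(2\ep)} .
\]
Thus $|u(\ep L)|_\infty\le e^{-r/(2\ep)}$, and Lemma \ref{local} brings $u$ to
zero in a further time $2C_0\ep/r$. It remains to take
$\ep=c\min\{T,|u_0|_\infty^{-1}\}$ with $c$ small, and to use \eqref{scale}.
\hfill$\Box$

\section{Proofs of Theorems \ref{th-low} and \ref{th-end}(ii)}

Let $f$ be a null control for $u_0$ in time $T$. Put $M=\|u\|_\infty$ and
$B=\nabla Gu$. By \eqref{G}, $|B|\le CM$ and $|\nabla\cdot B|\le2M$. Let
$\bar u$ solve the uncontrolled linear equation
\[
\mathcal L\bar u:=\partial_t\bar u-\Delta\bar u+\nabla\cdot(B\bar u)=0,\qquad
\partial_\nu\bar u=0,\qquad\bar u(0)=u_0 .
\]
Then $|\bar u|\le e^{2Mt}|u_0|_\infty\le Me^{2Mt}$. The next lemma limits the
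influence of the control away from $\omega$.

\begin{lemma}\label{barrier}
Let $p$ be smooth on $\overline Q$, with $p=0$ in $\omega\times(0,T)$ and
$\partial_\nu p=0$. Suppose that $s,\Theta\ge0$ and
\[
s(\partial_tp+B\cdot\nabla p-\Delta p)+s^2|\nabla p|^2\le\Theta .
\]
Then $|\bar u(T)|\le2M\exp\big((2M+\Theta)T-sp(T)\big)$.
\end{lemma}

\noindent\textit{Proof.}\quad The function $h=2Me^{(2M+\Theta)t-sp}$ satisfies
$\mathcal Lh\ge0$, and $|u-\bar u|\le h$ in $\omega\times(0,T)$. Hence
$z=(\pm(u-\bar u)-h)_+$ vanishes at $t=0$ and in $\omega\times(0,T)$. When the
equations are tested with $z$, the term containing $f$ drops out, and
Gronwall's inequality gives $z=0$. Finally, $u(T)=0$. \hfill$\Box$

\bigskip

\noindent\textbf{Proof of Theorem \ref{th-low}.}\quad Let $u_0=\lambda u_*$.
Choose $\varphi,p\in C_c^\infty(\Omega\setminus\overline\omega)$ with
$\int u_*\varphi=1$ and $p=1$ on $\operatorname{supp}\varphi$. Let
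$0<\sigma\le1/2$, and suppose that $T\le\sigma$ and $MT\le\sigma$. The constants
$C$ below do not depend on $\sigma$ or $\lambda$.

Lemma \ref{barrier} applies with $s=\sigma/T$ and $\Theta=Cs(M+1+s)$. Since
$\Theta T\le C\sigma s$, for small $\sigma$ it gives
$|\bar u(T)|\le CT^{-1}e^{-\sigma/(2T)}$ on $\operatorname{supp}\varphi$. On the
other hand,
\[
\Big|\int_\Omega\bar u(T)\varphi-\lambda\Big|
=\Big|\iint_Q\bar u\,(\Delta\varphi+B\cdot\nabla\varphi)\Big|\le C\sigma\lambda .
\]
Fix $\sigma$ so small that $C\sigma\le1/2$. Then $\lambda<e^{-\sigma/(4T)}$ for
small $T$. With $c=\sigma/4$, we have shown that $\lambda\ge e^{-c/T}$ forces
$M>\sigma/T$. This is the first bound.

Suppose next that $\|f\|_\infty\le cT^{-2}$. For small $T$ we have
$E:=|u_0|_\infty+T\|f\|_\infty\le\sigma/(2T)$. By \eqref{max}, the function
$Y(t)=\int_0^t|u|_\infty$ satisfies $Y'\le Ee^{2Y}$. Hence
$e^{-2Y}\ge1-2ET\ge1/2$, and so $M\le2E\le\sigma/T$. This contradicts what we
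have just shown. \hfill$\Box$

\bigskip

\noindent\textbf{Proof of Theorem \ref{th-end}(ii).}\quad As in Yudovich's
theory of perfect fluids \cite{Yu}, estimate \eqref{loglip} limits the speed at
which trajectories approach the boundary. Let $\Gamma$ be a component of
$\partial\Omega$ that does not meet $\overline\omega$. Choose $R_0$ so small
that the collar of $\Gamma$ of width $3R_0$ avoids $\omega$ and that
\eqref{loglip} holds in it. Let
\[
R'=-C_1MR\,\mathfrak l(R),\qquad R(0)=R_0 .
\]
Then $R(T)=R_0e^{-C_1MT}$ if $N=1$, and $R(T)=R_0^{\exp(C_1MT)}$ if $N\ge2$. Put
$p=k(d/R(t))$ in this collar and $p=0$ elsewhere. Where $k'\ne0$ we have
$d\ge R$, so \eqref{loglip} gives
\[
\partial_tp+B\cdot\nabla p
=\frac{k'(d/R)}{R}\big(B\cdot\nabla d+C_1Md\,\mathfrak l(R)\big)\le0 .
\]

Suppose that $MT$ is below the bound in the statement, with $c$ small. Then
$R\ge T^{1/4}$ on $[0,T]$ and $MT\le\log(1/T)$, provided that $T$ is small. Lemma
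\ref{barrier} applies with $s=T^{-1/4}$ and $\Theta=C/T$. By comparison, we also
have $\bar u(T)\ge e^{-2MT}\operatorname*{ess\,inf}u_0$. On the set where
$p(T)=1$, these two bounds give
\[
0<\operatorname*{ess\,inf}u_0\le CMe^{4MT}\exp(-T^{-1/4})
\le CT^{-6}\exp(-T^{-1/4}),
\]
which is false for small $T$. \hfill$\Box$

\end{document}
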